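# The Noise Floor of Maximum Autocorrelation Factors: Sharp Distribution-Free Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Autocorrelation Factors (MAF) combine $p$ concurrent time series of length $n$ into the series with the largest lag-one autocorrelation. When $p$ is large, pure noise also produces an apparent trend. We determine how strong that trend can be. Take any data matrix, let $c=p/n$ be its mean leverage and $h$ its largest leverage, and permute the time steps at random. If $nh\to\infty$, the leading MAF autocorrelation lies between $\sqrt{c(2-c)}$ and $\sqrt{h(2-h)}$, up to an error $o_P(\sqrt h)$. Both bounds are attained. Nothing is assumed about moments, dependence between the series, evenness of the leverages, or the growth of $p$ relative to $n$. For exchangeable noise this gives a threshold, computed from the data, that with high probability does not overcount the signals, together with an oracle inequality for the leading factors. For categorical data the upper bound becomes Friedman's bound for random regular graphs.

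## 1 Introduction and Preliminaries

Networks of instruments and collections of climate proxies yield many noisy series that may share a few time trends. MAF (Switzer and Green, 1984; Shapiro and Switzer, 1989) estimates these trends by maximizing autocorrelation over linear combinations of the series. Haugen, Rajaratnam and Switzer (2015) showed that, at the level of model covariances, MAF recovers the combinations that would be chosen if the signals were known. They proved consistency for fixed $p$, and proposed shuffling time steps to decide which factors are real.

That leaves open how much autocorrelation MAF extracts from shuffled data when there are many series. The answer determines which trends can be distinguished from noise. We show that it is controlled by the leverages alone.

### 1.1 MAF and leverage

Let $Z$ be the $n\times p$ data matrix and let $V\subset\mathbb R^n$ be the span of its centered columns, assumed to have dimension $p$. Let $U$ be an $n\times p$ matrix whose columns are an orthonormal basis of $V$, with rows $u_t'$. The *leverage* of time $t$ is $\|u_t\|^2$, and we put

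$$c=\frac1n\sum_t\|u_t\|^2=\frac pn,\qquad h=\max_t\|u_t\|^2 .$$

Neither number changes if the series are recombined or the time steps reordered.

Let $A$ have entries $A_{t,t+1}=A_{t+1,t}=1/2$ and zeros elsewhere. The lag-one autocorrelation of $y\in V$ is $r(y)=y'Ay/y'y$. The MAF time series are the vectors $Uw$ with $w$ an eigenvector of $U'AU$. Their autocorrelations are the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of this matrix.

### 1.2 An Illustration

The tree ring example of Haugen et al. has $n=150$ and $p=21$, for which $\sqrt{c(2-c)}=0.51$. In large data sets of that shape, white noise produces a leading MAF with autocorrelation at least about $0.51$, whatever its distribution. The value is about $0.51$ if the leverages are even, and it can approach one if they are not.

### 1.3 Summary of results

Section 2 states the two bounds and applies them to the signal-plus-noise model. Section 3 gives two models that show their sharpness. Section 4 states the random matrix result behind the upper bound. The longer proofs are in the supplemental section.

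The closest earlier results concern special subspaces. Under Gaussian noise $V$ is uniformly distributed, and the limit for fixed $c$ can be obtained from strong asymptotic freeness (Collins and Male, 2014). For random regular graphs the sharp eigenvalue bound is due to Friedman (2008). It was reproved and extended to polynomials in random permutations by Bordenave (2020), Bordenave and Collins (2019) and Chen et al. (2024). Growing degrees were treated by Bauerschmidt et al. (2020), Sarid (2023) and He (2024). Bordenave, Qiu and Zhang (2018) bound the second eigenvalue of a random permutation times a sparse bistochastic matrix. For general permutation-invariant matrices, Au et al. (2021) describe the bulk of the spectrum but not its extremes.

Here the projection $UU'$ is arbitrary. It may be dense and signed, its diagonal need not be nearly constant, and no eigenvalue is exempted from the bound. The error also stays small relative to the bound as $h\to0$.

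Several tools are borrowed.

- Locating eigenvalues through tightness of a characteristic polynomial is the method of Bordenave, Chafaï and García-Zelada (2022). Coste, Lambert and Zhu (2024) applied it to sums of permutations. Mohanty and Rajaraman (2025) used a related argument to obtain Friedman's bound up to a constant factor.
- Appendix A uses a weighted Ihara–Bass identity, as in Watanabe and Fukumizu (2009).
- Lemma 5 is a variant of the graph-sum bounds of Mingo and Speicher (2012).
- The lower bound is analogous to Hoory's (2005) average-degree bound for graphs. Its proof uses switchings, a standard device for random regular graphs.

## 2 The signal-plus-noise model

### 2.1 Pure noise

**Theorem 1.** *For every $\varepsilon>0$ there is a number $x_0$ with the following property. Let $n$ be arbitrary, and let $V\subset\mathbb R^n$ be any subspace orthogonal to the constant vector with $nh\ge x_0$. Permute the time steps uniformly at random. Then, with probability at least $1-\varepsilon$,*

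$$\sqrt{c(2-c)}-\varepsilon\sqrt h\;\le\;\lambda_1\;\le\;\max_j|\lambda_j|\;\le\;(1+\varepsilon)\sqrt{h(2-h)} .$$

*Proof.* See Appendices A and B for the upper bound and Appendix C for the lower bound. ∎

*Remark.* Since $nh\ge p$, it suffices that $p$ be large. The condition on $nh$ cannot be dropped. For one centered series with entries $\pm1$, the variable $\sqrt n\,\lambda_1$ is asymptotically standard normal, while $\sqrt{nh(2-h)}\to\sqrt2$.

The theorem applies to every noise matrix with exchangeable rows, by conditioning on the unordered rows. This includes independent draws from any distribution on $\mathbb R^p$. If $p\to\infty$ and $h/c\to1$, then $\lambda_1/\sqrt{c(2-c)}\to1$ in probability.

### 2.2 Multiple signals model

Consider

$$Z(t)=\mathbf B\,\mathbf F(t)+\boldsymbol\varepsilon(t),\qquad t=1,\dots,n,$$

where $\mathbf B$ is a fixed $p\times q$ matrix, $\mathbf F(t)$ holds $q$ arbitrary signals, and the noise vectors are exchangeable. The number $q$ may grow with $n$.

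**Corollary 2.** *Let $h$ be the largest leverage of the observed data and put $\tau=(1+\varepsilon)\sqrt{h(2-h)}$. If $p-q\ge x_0$, then with probability at least $1-\varepsilon$:*

*a) at most $q$ MAFs have autocorrelation greater than $\tau$;*

*b) if $\tau<1$, every $y\in V$ has squared multiple correlation at least $(r(y)-\tau)/(1-\tau)$ with the first $q$ MAFs.*

*Proof.* Let $V_0$ consist of the centered series $Zw$ with $\mathbf B'w=0$. It depends only on the noise and has codimension at most $q$ in $V$. Its leverages are at most $h$, because $V_0\subset V$. Theorem 1, applied conditionally on the unordered noise vectors, gives $r(y)\le\tau$ on $V_0$. By the Courant–Fischer theorem, $\lambda_{q+1}\le\tau$, which is (a). If $R^2$ is the squared multiple correlation in (b), expanding $y$ in MAFs gives $r(y)\le R^2+(1-R^2)\tau$. ∎

Part (b) applies in particular to the canonical correlation factors, whose construction requires knowledge of the signals. It is therefore a form of the oracle property that remains valid when $p$ is proportional to $n$.

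### 2.3 Equalizing the leverages

Suppose that $n>p$ and that every $p$ rows of $Z$ are linearly independent. Tyler's equation

$$S=\frac pn\sum_t\frac{Z(t)Z(t)'}{Z(t)'S^{-1}Z(t)}$$

then has a positive definite solution, unique up to scale (Tyler, 1987; Kent and Tyler, 1988). Divide row $t$ by $(Z(t)'S^{-1}Z(t))^{1/2}$. Let $\tilde\lambda_1$ be the largest autocorrelation of a mean-zero linear combination of the reweighted series.

**Corollary 3.** *If the rows are exchangeable and $p\to\infty$, then $\tilde\lambda_1/\sqrt{c(2-c)}\to1$ in probability.*

*Proof.* The reweighted rows are exchangeable, and the projection onto their column span has constant diagonal $p/n$. The mean-zero vectors in this span form a subspace of dimension at least $p-1$ with leverages at most $p/n$. Apply Theorem 1. ∎

## 3 Illustrations

### 3.1 Model I: A categorical series

Let each of $p+1$ categories occur $d$ times, in random order, and let $V$ be spanned by the centered indicator series. Then $h=c=1/d-1/n$, so the two bounds agree.

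Join consecutive observations to obtain a multigraph on the categories. It is $2d$-regular apart from the two ends of the record. The matrix $2d\,U'AU$ is its adjacency matrix compressed to the mean-zero vectors. By Theorem 1, the norm of this compression is $(1+o_P(1))\,2\sqrt{2d-1}$ as $p\to\infty$, uniformly in $d$. This is Friedman's bound.

### 3.2 Model II: Uneven leverage

The maximum leverage cannot be replaced by the mean in the upper bound. Let $V$ consist of the mean-zero vectors supported on $p+1$ given rows, with $p/n\to c\in(0,1)$. After shuffling, these rows contain two separate runs whose lengths tend to infinity in probability. A half sine wave on one run, minus the same wave on the other, has autocorrelation tending to one. Hence $\lambda_1\to1$, however small $c$ is. Here $h\to1$, so the upper bound is again attained.

## 4 A spectral radius bound for random matchings

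Let $X$ be the disjoint union of sets $X_+$ and $X_-$ of size $m$. Let $J$ be the symmetric $0$–$1$ matrix of a uniformly random perfect matching between them.

**Proposition 4.** *Let $C_0$ be a constant, and let $K=K_m\ge2$ satisfy $M:=m/K^2\to\infty$. Let $N=N_m$ be a real symmetric matrix indexed by $X$, with zero diagonal, such that:*

*a) every row has Euclidean norm at most $1$;*

*b) all eigenvalues lie in $[-2/K,\,K]$;*

*c) $|v'Nv|\le1$ and $\|Nv\|\le C_0$ for every unit vector $v$ that is constant on $X_+$ and on $X_-$.*

*Then the spectral radius of $JN$ is at most $1+o_P(1)$.*

*Proof.* See Appendix B. ∎

The operator norm of $N$ may thus be of any order $o(\sqrt m)$. The proof treats the coefficients of $\det(I-zJN)$ in two ranges. Those of degree above $\delta M$ are controlled by traces of fixed length. The others are controlled by a second moment calculation in which $\delta$ is a small parameter.

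## 5 Discussion

Theorem 1 identifies the range of spurious autocorrelation that MAF can extract from exchangeable noise. Even leverages give the lowest possible level, and the largest leverage bounds how much worse it can be.

There are three limitations. The proof gives no explicit value of $x_0$. For uneven leverages it does not locate $\lambda_1$ within the interval. Finally, serially correlated noise is not exchangeable and is not covered.

# Supplemental section

It suffices to prove Theorem 1 along an arbitrary sequence of subspaces with $nh\to\infty$. We call a pair of consecutive time steps a *link*.

## A Proof of the upper bound

Put $d=h/2$ and $\sigma^2=d(1-d)$. Then $2\sigma=\sqrt{h(2-h)}$, $d\le\sigma\le1/2$ and $\sigma\ge\sqrt h/2$. Fix $\Lambda\ge1$ and an integer $\ell\ge16\Lambda$.

**Part I: From the time order to a matching.**

Independently of the order, divide the links at random into $\ell$ classes whose sizes are as equal as possible. Let $A^{(a)}$ be $A$ with class $a$ deleted. Then $\sum_aA^{(a)}=(\ell-1)A$, so

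$$\|U'AU\|\le\frac{\ell}{\ell-1}\max_a\|U'A^{(a)}U\|. \tag{A.1}$$

Fix $a$ and let $m$ be the number of remaining links. For large $n$ we have $n/(2\ell)\le n-m\le2n/\ell$.

View the remaining links as arrows between the original row labels. They form a uniformly random cover of the labels by $n-m$ disjoint directed paths. There are $\binom{n-1}{m}\,n!/(n-m)!$ such covers, among $\binom nm\,n!/(n-m)!$ partial injections with $m$ arrows. Hence an event is at most $n/(n-m)\le2\ell$ times as likely for the cover as for a uniform partial injection.

Let $X_+$ and $X_-$ be disjoint copies of the sets of tails and heads of the arrows, and let $J$ record the arrows. For a uniform partial injection, $J$ is a uniform matching given $X_\pm$.

**Part II: Checking Proposition 4.**

Let $L$ have one row $u_t'/\sqrt2$ for each element of $X$, where $t$ is its label. Then

$$L'L\preceq I,\qquad L'JL=U'A^{(a)}U .$$

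Let $\Pi=LL'$, and let $D$ be its diagonal part, with entries $d_i\le d$. Put $N=(\Pi-D)/\sigma$ and $K=1/\sigma$, so that $M=m\sigma^2\to\infty$.

Since $\Pi^2\preceq\Pi$, row $i$ of $\Pi-D$ has squared norm at most $d_i-d_i^2\le\sigma^2$. This is condition (a). Condition (b) follows from $-dI\preceq\Pi-D\preceq I$ and $d\le2\sigma^2$.

For (c), let $\mathbf 1_\pm\in\mathbb R^n$ indicate the labels in $X_\pm$. Every unit vector $v$ as in (c) satisfies

$$\|L'v\|^2\le\theta:=\frac{\|U'\mathbf 1_+\|^2+\|U'\mathbf 1_-\|^2}{2m}.$$

Because $U'\mathbf 1=0$, we have $\|U'\mathbf 1_\pm\|^2\le n-m$. Each label set is uniformly distributed, so also

$$E\|U'\mathbf 1_\pm\|^2=p\,\frac{m(n-m)}{n(n-1)}\le h(n-m).$$

Thus $\theta\le4/\ell$ and $E\theta\le4h/\ell$. With probability at least $1-4/\Lambda$, we therefore have $\theta\le\Lambda h$ for all $\ell$ classes. On this event,

$$0\le v'\Pi v\le\theta\le(4\Lambda h/\ell)^{1/2}\le\sigma,\qquad 0\le v'Dv\le\sigma,\qquad \|Nv\|\le2\sqrt\Lambda+1 ,$$

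which gives (c).

Now fix $\varepsilon>0$. By Proposition 4 and Part I, with probability at least $1-4/\Lambda-o(1)$, the matrix $JN$ has spectral radius at most $1+\varepsilon$ for every class.

**Part III: From the spectral radius to the norm.**

Put $z=1/((1+2\varepsilon)\sigma)$. For $0<t\le z$ the matrix $J/t+D-LL'$ is invertible, by the spectral radius bound. So is $J/t+D$, because $td<1$. The identity

$$\det(J/t+D-LL')=\det(J/t+D)\,\det\big(I-L'(J/t+D)^{-1}L\big)$$

shows that the symmetric matrix $I-L'(J/t+D)^{-1}L$ is nonsingular on $(0,z]$. It tends to $I$ as $t\to0$, so it is positive definite at $t=z$.

Increase $D$ linearly to $dI$. The matrix $J/z+D$ stays invertible, and the derivative of its inverse is negative semidefinite. Therefore

$$(J/z+D)^{-1}\succeq(J/z+dI)^{-1}=\frac{zJ-z^2dI}{1-z^2d^2}.$$

It follows that

$$zL'JL\prec(1-z^2d^2)I+z^2d\,L'L\preceq(1+z^2\sigma^2)I .$$

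The same argument applies to $-J$. Hence $\|L'JL\|\le1/z+z\sigma^2\le2\sigma(1+\varepsilon)$. Insert this in (A.1), and take $\varepsilon$ small and $\Lambda$ large. ∎

## B Proof of Proposition 4

Write

$$\chi(z)=\det(I-zJN)=\sum_ka_kz^k .$$

We must show that, for every $r<1$, $\chi$ has no zero in $|z|\le r$ with probability tending to one.

### Part I: Traces of fixed length

Let $\mathcal G$ be a fixed loopless multigraph whose vertices are each assigned a side, $+$ or $-$. Let $\Sigma(\mathcal G)$ be the sum of $\prod_{\text{edges }xy}N_{\phi(x)\phi(y)}$ over all maps $\phi$ from the vertices to $X$ that respect sides. Let $\Sigma^*(\mathcal G)$ be the same sum over injective maps.

**Lemma 5.** *Suppose $\mathcal G$ has $\nu$ vertices, of which $s$ are isolated. Then $\Sigma(\mathcal G)=O(m^{(\nu+s)/2})$ and $\Sigma^*(\mathcal G)-\Sigma(\mathcal G)=o(m^{(\nu+s)/2})$. If some component has at least three vertices, then $\Sigma(\mathcal G)=o(m^{(\nu+s)/2})$.*

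*Proof.* The sum $\Sigma$ factors over components. An isolated vertex gives $m$. A component with two vertices gives $O(m)$, by (c) for a single edge and by (a) for a multiple edge.

Now let $\mathcal G$ be connected with $\nu\ge3$. Choose edge-disjoint forests $F_1,F_2$ in $\mathcal G$, and bound all other factors by $1$. The Cauchy–Schwarz inequality and (a) give

$$|\Sigma(\mathcal G)|\le\prod_{j=1,2}\Big(\sum_\phi\prod_{xy\in F_j}N_{\phi(x)\phi(y)}^2\Big)^{1/2}=O\big(m^{\nu-(|F_1|+|F_2|)/2}\big). \tag{B.1}$$

*Case 1: $\mathcal G$ has vertices of degree one.* Sum over them first. By (c), each leaves at its neighbor $\sqrt m$ times a vector of norm at most $C_0$. Regard these vectors as edges to one new root vertex, which is not summed over. The other $\nu'$ vertices have degree at least two, so the new connected graph has at least $\nu'+1$ edges. The argument for (B.1), with a spanning tree and one further edge, gives $O(m^{(\nu-\nu')/2}m^{(\nu'-1)/2})=O(m^{(\nu-1)/2})$.

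*Case 2: $\mathcal G$ is a cycle.* The sum is a trace, bounded by $\|N\|_{HS}^2K^{\nu-2}\le2mK^{\nu-2}=o(m^{\nu/2})$.

*Case 3: all degrees are at least two and there are at least $\nu+1$ edges.* There is a spanning tree with two non-parallel edges outside it. Indeed, if all edges outside a given spanning tree are parallel, they join two of its leaves, which are not adjacent in the tree. Exchanging one of these edges with the tree edge at one of those leaves gives the required tree. Now (B.1) gives $O(m^{(\nu-1)/2})$.

Finally, by inclusion–exclusion, $\Sigma^*-\Sigma$ is a fixed linear combination of the sums $\Sigma$ for proper quotients of $\mathcal G$. Quotients with a loop contribute zero. The others have fewer vertices and at most $s$ isolated ones. ∎

**Lemma 6.** *Fix $k,\ell\ge1$ and put $Y=J(NJ)^{\ell-1}$. Then*

$$E\big(\operatorname{tr}(JN)^k\big)^2\le8k^2+o(1),\qquad E\operatorname{tr}Y^2\le2m+o(m),\qquad E\operatorname{tr}(YNY)=O(\sqrt m).$$

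*Proof.* Expand each expression as a sum over walks with alternating $J$-steps and $N$-steps. Group the terms by their pattern, meaning which indices coincide and which side each lies on.

In a contributing pattern the $J$-steps form $e$ disjoint pairs, and these are present with probability $(m-e)!/m!\sim m^{-e}$. The $N$-steps form a loopless multigraph on the $2e$ distinct indices. By Lemma 5, the pattern contributes $O(m^{s/2})$. It contributes $o(m^{s/2})$ unless each index has at most one $N$-neighbor. In that case, a walk is determined by its starting point.

For $b\ge1$, let $T_b$ be the $2\times2$ matrix with entries $m^{-1}\sum_{i\in X_\pm,\,j\in X_\pm}N_{ij}^b$, and let $\mathsf S$ be the $2\times2$ matrix exchanging the sides. We have $\|T_1\|\le1$ by (c). For $b\ge2$, (a) shows that $T_b$ is symmetric with absolute row sums at most $1$. So $\|T_b\|\le1$ for all $b$.

In the first expression $s=0$. In a leading pattern, each of the two walks goes around an alternating cycle with $j$ matching pairs, where $j$ divides $k$. After summing over sides, a cycle whose $N$-edges have multiplicity $b$ contributes $\operatorname{tr}(\mathsf ST_b)^j$, which has modulus at most $2$. Two disjoint cycles contribute at most $(2k)^2$ in total. On a shared cycle the second walk has $2j$ possible starting points, giving at most $\sum_{j\mid k}4j\le4k^2$.

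In $\operatorname{tr}Y^2=\sum_{i,j}Y_{ij}^2$, only $i$ and $j$ can be isolated. A contribution of order $m$ requires both to be isolated, so that both walks follow the same alternating path from $i$ to $j$. Summing its product of entries of $T_2$ over the sides gives at most $2m+o(m)$.

In the third expression $s\le1$. ∎

### Part II: A crude bound on $\chi$

**Lemma 7.** *For $r<1$, we have $E\max_{|z|\le r}\log|\chi(z)|=o(M)$. The maximum is nonnegative.*

*Proof.* Nonnegativity follows from $\chi(0)=1$. Let $W=(N+(4/K)I)^{1/2}$. By (b), $N=WRW$ with $\|R\|\le1$. The eigenvalues $\mu_i$ of $JN$ are those of $WJWR$, whose $\ell$th power is $WYWR$. Schur's inequality gives

$$\sum_i|\mu_i|^{2\ell}\le\|WYW\|_{HS}^2=\operatorname{tr}(JN)^{2\ell}+\frac8K\operatorname{tr}(YNY)+\frac{16}{K^2}\operatorname{tr}Y^2 .$$

By Lemma 6, the expectation is at most $(32+o(1))M$.

For every complex $w$,

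$$\log|1-w|+\operatorname{Re}\sum_{j<2\ell}w^j/j\le2\ell\,|w|^{2\ell}.$$

For $|w|\le1$ this is the usual estimate for Weierstrass factors. For $|w|>1$, each of the $2\ell$ terms is at most $|w|^{2\ell}$. Summing over $w=z\mu_i$ and using Lemma 6 gives

$$\limsup M^{-1}E\max_{|z|\le r}\log|\chi(z)|\le64\,\ell\,r^{2\ell}.$$

Let $\ell\to\infty$. ∎

### Part III: The coefficients of degree at most $\delta M$

**Lemma 8.** *For each $\varepsilon>0$ there are $\delta>0$ and $C_\varepsilon$ such that, for all large $m$, $Ea_k^2\le C_\varepsilon(1+\varepsilon)^k$ for $1\le k\le\delta M$.*

*Proof.* Put $\rho=\sqrt{k/m}$ and $\eta=K\rho\le\sqrt\delta$. Constants $C$ depend only on $C_0$. We take $\delta$ small and $m$ large.

We use Gaussian calculus for anticommuting variables; see Caracciolo et al. (2013, Appendix A). Take anticommuting generators $\psi_{ia}$, for $i\in X$ and $1\le a\le4$. For an antisymmetric matrix $\Theta$, let $\langle\cdot\rangle_\Theta$ be the linear functional defined as follows:

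- $\langle1\rangle=1$ and $\langle\psi_{ia}\psi_{jb}\rangle=\Theta_{ia,jb}$;
- a product of an even number of linear forms is sent to the Pfaffian of their pairwise covariances;
- a product of an odd number is sent to zero.

Take $\Theta=N\otimes\Omega$, where $\Omega$ is block diagonal with two blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Two standard identities are needed. The first is

$$\chi(z)\chi(w)=\Big\langle\exp\Big(-z\sum_{i,j}J_{ij}\psi_{i1}\psi_{j2}-w\sum_{i,j}J_{ij}\psi_{i3}\psi_{j4}\Big)\Big\rangle_\Theta. \tag{B.2}$$

The second holds for antisymmetric $H$ with $\|H\Theta\|<1$ and any polynomial $f$:

$$\langle e^{\psi'H\psi/2}f\rangle_\Theta=\zeta\,\langle f\rangle_{\tilde\Theta},\qquad\zeta^2=\det(I-H\Theta),\qquad\tilde\Theta=(I-\Theta H)^{-1}\Theta. \tag{B.3}$$

*Step 1: Averaging over the matching.* For $\alpha\subset\{1,2,3,4\}$, let $\psi_i^\alpha$ be the ordered product of the $\psi_{ia}$ with $a\in\alpha$. Let $\bar\alpha$ be the image of $\alpha$ under $1\leftrightarrow2$, $3\leftrightarrow4$. Call $\alpha$ even or odd according to its size. The exponential in (B.2) is the product, over matched pairs $i\in X_+$, $j\in X_-$, of

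$$1+\sum_{\alpha\ne\emptyset}\pm\,z^{|\alpha\cap\{1,2\}|}w^{|\alpha\cap\{3,4\}|}\,\psi_i^\alpha\psi_j^{\bar\alpha},$$

with signs depending only on $\alpha$.

Expand the product, and let $k_\alpha$ count the pairs that use $\alpha$. Put $e=\sum k_\alpha$. The coefficient $Ea_k^2$ of $z^kw^k$ is a sum of at most $(2k+1)^{15}$ terms

$$\pm\frac{(m-e)!}{m!}\,\frac{\langle\Psi_+\Psi_-\rangle_\Theta}{\prod_\alpha k_\alpha!},\qquad\text{with }\sum_\alpha|\alpha|k_\alpha=2k. \tag{B.4}$$

Here $\Psi_+$ is the sum of $\psi_{i_1}^{\alpha_1}\cdots\psi_{i_e}^{\alpha_e}$ over distinct $i_1,\dots,i_e\in X_+$, for a fixed list containing each $\alpha$ exactly $k_\alpha$ times. The sum $\Psi_-$ is defined in the same way with $\bar\alpha$ and $X_-$.

If an odd $\alpha$ occurs twice, exchanging its two indices shows that $\Psi_+=0$. We may therefore assume that $k_\alpha\le1$ for odd $\alpha$. Let $\omega\le8$ be the number of odd sets that occur. Let $\beta_1,\dots,\beta_{2\omega}$ list them and their conjugates, assigned to the sides $+$ and $-$ respectively.

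For nonempty even $\alpha$, introduce complex variables $x_\alpha^\pm$, and write $x_{i\alpha}=x_\alpha^\pm$ for $i\in X_\pm$. Define

$$\Phi(x)=m^{-\omega}\Big\langle\sum_{i_1,\dots,i_{2\omega}}\psi_{i_1}^{\beta_1}\cdots\psi_{i_{2\omega}}^{\beta_{2\omega}}\prod_{i\notin\{i_1,\dots,i_{2\omega}\}}\Big(1+\sum_{\alpha\text{ even}}x_{i\alpha}\psi_i^\alpha\Big)\Big\rangle_\Theta,$$

where the $i_t$ are distinct and lie on their assigned sides. Up to sign, (B.4) equals

$$\frac{(m-e)!}{m!}\,m^\omega\prod_{\alpha\text{ even}}k_\alpha!$$

times the coefficient of $\prod_{\alpha\text{ even}}(x_\alpha^+x_{\bar\alpha}^-)^{k_\alpha}$ in $\Phi$.

Steps 2 to 4 will show that, whenever all $|x_\alpha^\pm|\le\rho$,

$$|\Phi(x)|\le C\exp\Big(\tfrac12\sum_{i,\alpha}|x_{i\alpha}|^2+\mathcal E\Big),\qquad\mathcal E=C(\eta+m^{-1/4})k+C\sqrt k. \tag{B.5}$$

Assume this for now. Apply Cauchy's estimate with $|x_\alpha^+|=|x_{\bar\alpha}^-|=\sqrt{k_\alpha/m}$, setting a variable to zero when $k_\alpha=0$. The coefficient is at most

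$$C\exp(\mathcal E)\prod_{\alpha\text{ even}}(m/k_\alpha)^{k_\alpha}\exp(k_\alpha).$$

We have $j!\,j^{-j}\exp(j)\le3\sqrt j$ for $j\ge1$, and $m^e(m-e)!/m!\le\exp(Ck^2/m)$. There are seven nonempty even sets, so (B.4) has modulus at most $Ck^{7/2}\exp(\mathcal E+Ck^2/m)$. Since $k^2/m\le\delta k$, the lemma follows by taking $\delta$ small.

*Step 2: The quadratic terms.* Let $Q_i=\sum_{|\alpha|=2}x_{i\alpha}\psi_i^\alpha$. Then

$$1+\sum_{\alpha\text{ even}}x_{i\alpha}\psi_i^\alpha=e^{Q_i}\big(1+\gamma_i\psi_i^{1234}\big),\qquad|\gamma_i-x_{i,1234}|\le3\rho^2 .$$

For odd $\beta$ we have $\psi_i^\beta=\psi_i^\beta(1-Q_i)\,e^{Q_i}(1+\gamma_i\psi_i^{1234})$.

Write $\sum_iQ_i=\psi'H\psi/2$. The matrix $H$ is block diagonal with $4\times4$ blocks $H_i$, and $\|H\|\le C\rho$. By (B.3),

$$\Phi=\zeta\,\Big\langle f\prod_{i\in X}\big(1+\gamma_i\psi_i^{1234}\big)\Big\rangle_{\tilde\Theta},\qquad f=m^{-\omega}\sum_{i_1,\dots,i_{2\omega}}\prod_t\psi_{i_t}^{\beta_t}(1-Q_{i_t}). \tag{B.6}$$

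We have $\|H\Theta\|\le C\eta$ and $\|H\Theta\|_{HS}^2\le Ck$. Also $\operatorname{tr}H\Theta=0$, since $N$ has zero diagonal. By (a),

$$|\operatorname{tr}(H\Theta)^2|\le\sum_{i,j}N_{ij}^2\|H_i\|_{HS}\|H_j\|_{HS}\le\sum_i\|H_i\|_{HS}^2 .$$

Expanding the logarithm of the determinant gives

$$\log|\zeta|\le\tfrac12\sum_i\sum_{|\alpha|=2}|x_{i\alpha}|^2+C\eta k. \tag{B.7}$$

The matrix $\tilde\Theta-\Theta=\Theta H(I-\Theta H)^{-1}\Theta$ has row and column norms at most $C\eta$, and entries at most $C\rho$. Consequently, the numbers

$$w_{ij}=\max_a\sum_b|\tilde\Theta_{ia,jb}|^2$$

have row and column sums at most $1+C\eta$, and $w_{ii}\le C\rho^2$.

*Step 3: The remaining terms.* Call $m^{-1/2}\sum_{i\in X_\pm}\psi_{ia}$ an *averaged field*. By (c), its covariances with the generators under $\tilde\Theta$ form a vector of norm at most $C$.

Expand $f$ into monomials. Each index $i_t$ then carries a monomial of degree one or three and a factor $m^{-1/2}$. The coefficients are bounded and depend only on the sides.

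If an index carries degree one, write its sum as the sum over its whole side minus the sum over the positions of the other indices. The first term is an averaged field. In the second, the generator and its factor $m^{-1/2}$ merge with another index.

Repeating this writes $f$ as a linear combination, with boundedly many bounded coefficients, of products of two factors:

- a product of at most 16 averaged fields;
- a sum over at most 16 distinct indices, each carrying either degree three and a weight at most $m^{-1/2}$, or degree two or four and a weight at most $m^{-1}$.

Fix one such product, and expand the product over $i$ in (B.6). A nonzero term involves a set $S$ of distinct indices, and its expectation is a Pfaffian. By Hadamard's inequality, a Pfaffian is at most the product of the square roots of its row norms in modulus.

The rows of the averaged fields have bounded norm. A row belonging to $i\in S$ has squared norm at most

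$$W_i=w_{i0}+\sum_{j\in S}w_{ij}\le C .$$

Here $w_{i0}$ is the sum of the squared moduli of the covariances between the four $\psi_{ia}$ and the averaged fields, so $\sum_iw_{i0}\le C$. An index of degree $b$ thus contributes at most $W_i^{b/4}$. The expectation in (B.6) is therefore bounded by finitely many expressions of the form

$$C\sum_{S\subset X}\prod_{i\in S}\Big(|\gamma_i|W_i+m^{-1/2}W_i^{3/4}+m^{-1}\Big)\le C\sum_{S\subset X}\prod_{i\in S}\Big(g_i+\sum_{j\in S}P_{ij}\Big), \tag{B.8}$$

where

$$P_{ij}=|\gamma_i|w_{ij}+m^{-1/2}w_{ij}^{3/4},\qquad g_i=|\gamma_i|w_{i0}+m^{-1/2}w_{i0}^{3/4}+m^{-1}.$$

By Hölder's inequality, $\sum_ig_i\le C$, and the row and column sums of $P$ are at most $\kappa=C(\rho+m^{-1/4})$. Furthermore,

$$\operatorname{tr}P\le Cm\rho^3+Cm^{1/2}\rho^{3/2}\le\mathcal E .$$

The two summands in $P$ have squared Hilbert–Schmidt norms at most $(1+C\eta)\sum_i|\gamma_i|^2$ and $C$. Since $\sum_i|x_{i,1234}|^2\le2k$, this gives

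$$\|P\|_{HS}^2\le\sum_i|x_{i,1234}|^2+\mathcal E,$$

after increasing the constant in $\mathcal E$.

*Step 4: Summing over $S$.* Expand the right side of (B.8). Each $i\in S$ either points to some $j\in S$, with weight $P_{ij}$, or is a root, with weight $g_i$. The resulting directed graph consists of roots and disjoint cycles, with trees directed toward them.

The total weight of the trees attached to any one vertex, including the empty tree, is at most $\vartheta=1+2\kappa$. This follows by induction on height, because the column sums of $P$ are at most $\kappa$ and $\exp(\kappa\vartheta)\le\vartheta$ for $\kappa\le1/4$. Dropping all disjointness constraints bounds the sum in (B.8) by

$$\exp\Big(\vartheta\sum_ig_i+\sum_{l\ge1}\frac{\vartheta^l}{l}\operatorname{tr}P^l\Big).$$

For $l\ge2$ we have $\operatorname{tr}P^l\le\|P\|_{HS}^2\kappa^{l-2}$. The exponent is therefore at most $\frac12\sum_i|x_{i,1234}|^2+C\mathcal E$. Together with (B.7), this proves (B.5). ∎

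### Part IV: Absence of zeros

Fix $r<r_1<1$, and choose $\varepsilon$ with $r\sqrt{1+\varepsilon}<1$. By Lemma 8, $\sum_{k\le\delta M}|a_k|r^k$ has bounded expectation. By Cauchy's estimate and Lemma 7,

$$\sum_{k>\delta M}|a_k|r^k\le\frac{(r/r_1)^{\delta M}}{1-r/r_1}\max_{|z|=r_1}|\chi(z)|\to0$$

in probability. Thus $\max_{|z|\le r}|\chi(z)|$ is bounded in probability.

For fixed $l$, put

$$\chi_l(z)=\chi(z)\exp\Big(\sum_{j\le l}\frac{z^j}{j}\operatorname{tr}(JN)^j\Big)=1+O(z^{l+1}).$$

By Lemma 6, the maximum modulus of the exponent on $|z|\le r$ has expectation at most $3/(1-r)+o(1)$. Given $\varepsilon'>0$, there is therefore an $R$, *independent of $l$*, such that $|\chi_l|\le R$ on $|z|\le r$ with probability at least $1-\varepsilon'$ for all large $m$.

On this event, Schwarz's lemma gives

$$|\chi_l(z)-1|\le(R+1)(|z|/r)^{l+1}.$$

For any $r_0<r$, a sufficiently large fixed $l$ makes the right side less than one on $|z|\le r_0$. Then $\chi$ has no zero in that disc. Since $r_0<r<1$ and $\varepsilon'$ are arbitrary, Proposition 4 follows. ∎

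## C Proof of the lower bound

Suppose the bound fails. Pass to a subsequence along which $h\to h_*$ and $c/h\to\beta$, and put $\lambda_*^2=\beta(2-\beta h_*)$. For some $\varepsilon>0$, the event $\lambda_1/\sqrt h\le\lambda_*-3\varepsilon$ has probability bounded away from zero.

A fixed mean-zero series has autocorrelation $O_P(n^{-1/2})=o_P(\sqrt h)$ after shuffling. Hence $\lambda_*\ge3\varepsilon$. Put $\lambda=\lambda_*-\varepsilon>0$. Throughout this appendix, $U$ denotes the shuffled basis.

**Part I: Few eigenvalues are large.**

Let $\varphi$ increase linearly from $0$ at $(\lambda-2\varepsilon)\sqrt h$ to $1$ at $(\lambda-\varepsilon)\sqrt h$, and be constant elsewhere. Exchanging two rows changes $U'AU$ by at most $8h$ in trace norm. It therefore changes $\operatorname{tr}\varphi(U'AU)$ by $O(\sqrt h)$.

Revealing the permutation one position at a time shows that this trace has variance $O(nh)$. It vanishes with probability bounded away from zero, so its mean is $O(\sqrt{nh})$. Thus the expected number of eigenvalues above $(\lambda-\varepsilon)\sqrt h$ is $o(nh)$.

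**Part II: Removing a link.**

Fix $\delta>0$; implied constants in this part may depend on it. Put

$$z=(\lambda+\mathrm i\delta)\sqrt h,\qquad G=U(z-U'AU)^{-1}U'.$$

Choose links $e=(i,i')$ and $f=(j,j')$ independently and uniformly. Use one fair coin to write both forward in time or both backward. Define $G^e$, $G^f$ and $G^{ef}$ like $G$, with the indicated links deleted from $A$.

All four matrices are complex symmetric and annihilate $\mathbf 1$. Their entries are at most $\sqrt h/\delta$ in modulus, and their row norms are at most $1/\delta$.

Given the order, the coin and $e$, each of $j$ and $j'$ is uniform on $n-1$ positions. So the entries of $G^e$ between $e$ and $f$ are $O(n^{-1/2})$ in $L^2$, and $EG^e_{ij}=O(\sqrt h/n)$. The resolvent identity gives

$$G^{ef}_{ab}=G^e_{ab}+O\big(\sqrt{h/n}\big)\quad\text{in }L^2,\qquad a\in\{i,i'\},\quad b\in\{i,i',j,j'\}. \tag{C.1}$$

The same holds with $e$ and $f$ exchanged. The event $e=f$ has probability $1/(n-1)$ and is absorbed in these errors.

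When $e\ne f$, reverse the stretch of time between the two links. This preserves the uniform distribution of the order and keeps all other links. It replaces $e$ and $f$ by $\{i,j\}$ and $\{i',j'\}$. Averaging over the coin and over which link comes first gives

$$\big(G^{ef}_{ii},\,G^{ef}_{i'i'},\,G^{ef}_{ii'}\big)\overset d=\big(G^{ef}_{ii},\,G^{ef}_{jj},\,G^{ef}_{ij}\big).$$

Since $\sqrt{h/n}=o(h)$, this and (C.1) have two consequences. First,

$$E|G^e_{ii'}|^2=O(1/n),\qquad EG^e_{ii'}=o(h). \tag{C.2}$$

Second, $(G^e_{ii},G^e_{i'i'})/\sqrt h$ has asymptotically the same law as $(G^e_{ii},G^f_{jj})/\sqrt h$. The coordinates of the latter pair are independent and identically distributed, given the order and the coin.

**Part III: Limiting equations.**

Define

$$\xi=\frac{G_{ii}}{\sqrt h},\quad\xi'=\frac{G_{i'i'}}{\sqrt h},\quad\gamma=\frac{G^e_{ii}}{2\sqrt h},\quad\gamma'=\frac{G^e_{i'i'}}{2\sqrt h},\quad y=\frac{G_{ii'}-G^e_{ii'}}{h}.$$

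The resolvent identity for the link $e$ reads

$$G_{ab}=G^e_{ab}+\tfrac12\big(G^e_{ai}G_{i'b}+G^e_{ai'}G_{ib}\big).$$

All five variables are thus bounded for fixed $\delta$. Take a subsequential limit in distribution. The resolvent identity and (C.2) give

$$y=\gamma\xi',\qquad\xi=\gamma(2+h_*y),\qquad\xi'=\gamma'(2+h_*y). \tag{C.3}$$

In particular, $y(2+h_*y)=\xi\xi'$. The identity $\operatorname{tr}G(z-A)=p$, with (C.2), gives

$$\beta=E\big[(\lambda+\mathrm i\delta)\xi-y\big]. \tag{C.4}$$

By Part II, the law of $(\gamma,\gamma')$ is symmetric, and for every bounded continuous real function $\phi$,

$$E\,\phi(\gamma)\phi(\gamma')\ge0. \tag{C.5}$$

We now let $\delta\to0$. Let $R^\circ$ be the inverse of $\lambda\sqrt h-U'AU$ on the eigenspaces with eigenvalue at most $(\lambda-\varepsilon)\sqrt h$, and zero on the others. Then $0\preceq R^\circ\preceq I/(\varepsilon\sqrt h)$. By Part I and $p\le nh$,

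$$E\big\|(z-U'AU)^{-1}-R^\circ\big\|_{HS}^2\le n\big(\delta^2/\varepsilon^4+o(1)\big).$$

For any $p\times p$ matrix $T$, the entries of $UTU'$ on a random link have mean square at most $h\|T\|_{HS}^2/(n-1)$. So, in the limit already taken, the matrix

$$\begin{pmatrix}\xi&\sqrt{h_*}\,y\\ \sqrt{h_*}\,y&\xi'\end{pmatrix}$$

is within $O(\delta/\varepsilon^2)$ in $L^2$ of a real positive semidefinite matrix with entries at most $1/\varepsilon$ in modulus.

Hence $\xi$ and $y$ are uniformly integrable as $\delta\to0$. For $y$ this is immediate if $h_*>0$, and it follows from $y=\xi\xi'/2$ if $h_*=0$.

In a further subsequential limit, $\xi,\xi',y$ are real and bounded, $\xi,\xi'\ge0$, and

$$y(2+h_*y)=\xi\xi'\ge h_*y^2 .$$

Thus $y\ge0$. By (C.3), $\gamma$ and $\gamma'$ converge as well, to bounded nonnegative limits. Relations (C.3)–(C.5) persist with $\delta=0$, and they give

$$h_*\gamma\gamma'=\frac{h_*y}{2+h_*y}\le\theta<1,\qquad\xi=\frac{2\gamma}{1-h_*\gamma\gamma'},\qquad y=\frac{2\gamma\gamma'}{1-h_*\gamma\gamma'},$$

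for some constant $\theta$.

**Part IV: The contradiction.**

By (C.5), $[\phi,\phi_1]=E\,\phi(\gamma)\phi_1(\gamma')$ is a symmetric positive semidefinite form. Applying it to $\phi-E\phi(\gamma)$ gives $[\phi,\phi]\ge(E\phi(\gamma))^2$.

It follows that $h_*\gamma^2\le\theta$ almost surely. Otherwise, $\gamma$ and $\gamma'$ would both violate this bound with positive probability, contradicting $h_*\gamma\gamma'\le\theta$.

Put $s_j=[\gamma^j,\gamma^j]$, so that $s_0=1$ and $h_*^js_j\le\theta^j$. Expanding (C.4) in a geometric series gives

$$\frac\beta2=\sum_{j\ge0}h_*^j\Big(\lambda\,[\gamma^{j+1},\gamma^j]-s_{j+1}\Big).$$

At $a=\beta/2$ we have $4a(1-h_*a)=\lambda_*^2>\lambda^2$. So there is an $a$ with $0<a<\beta/2$ and $4a(1-h_*a)\ge\lambda^2$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,

$$\lambda\,[\gamma^{j+1},\gamma^j]\le as_j+(1-h_*a)s_{j+1}.$$

The resulting series telescopes:

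$$\frac\beta2\le a\sum_{j\ge0}\big(h_*^js_j-h_*^{j+1}s_{j+1}\big)=a .$$

This contradicts $a<\beta/2$ and completes the proof of Theorem 1. ∎
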